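# A Conditional Lognormal Law for the Hardness of Stable SAT Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding implied clauses to a satisfiable formula preserves its solutions but changes the expected runtime, or *hardness*, of a local search solver. Lorenz and Wörz observed that, for random added clauses, the hardness follows a nearly lognormal Johnson SB distribution across solvers and problem domains. They conjectured that this holds regardless of the domain.

We give an explanation that needs no knowledge of the search landscape. Roughly, a solver is *stable* if single clauses change its log-hardness by bounded amounts. Add random implied clauses in two rounds and condition on a typical first round. For every satisfiable formula and every stable solver, the second round then acts approximately by independent factors, at all sufficiently large sizes outside a set of bounded logarithmic measure. The hardness is approximately lognormal unless these factors are negligible.

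The Metropolis algorithm from its worst start and PPZ are stable on all formulas. We prove that Schöning's walk, probSAT and WalkSAT are stable on sparse $n$-variable formulas when restarted every $\tau n$ flips, for a small constant $\tau$. For these restarted solvers on sparse random 3-CNF formulas with width-4 resolvents, the factors are not negligible. This holds below the satisfiability threshold and for hidden solutions.

Some restriction is necessary. For Schöning's walk without restarts, every distribution on $(0,\infty)$ is a limit of rescaled hardness distributions. Thus the Johnson SB conjecture and the accompanying long-tail conjecture fail for general formulas, even asymptotically.

## 1 Introduction

A stochastic local search (SLS) solver looks for a satisfying assignment by flipping one variable at a time. The clauses determine its moves, so two formulas with the same solutions can have very different runtimes. The solver GapSAT exploits this by adding implied clauses before the search begins [LW20]. This often helps and sometimes hurts, which raises the question of how the outcome is distributed.

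### 1.1 Studying Hardness Distributions

Lorenz and Wörz [WL21, LW22] isolated this question in an algorithm called Alfa. It takes a satisfiable formula $F$ and a pool of clauses implied by $F$. It adds each pool clause independently with probability $p$, and then calls an SLS solver. The solver's expected runtime, as a function of the added clauses, is the *hardness*.

Their experiments covered three solvers and random, hidden-solution, factoring and coloring formulas. Johnson SB distributions fitted almost all of the data, as did the lognormal distributions that arise as their limits. The **Strong Conjecture** of [LW22] asserts a Johnson SB law, and the **Weak Conjecture** asserts a long tail. For a fixed formula the hardness takes finitely many values, so we read both as asymptotic statements.

What needs explaining is that one law appears for unrelated solvers and formulas. A product of many independent factors would be approximately lognormal. However, clauses interact through the search, and there is no evident reason for their effects to multiply.

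### 1.2 Our Results

#### 1.2.1 A Law for All Stable Solvers

We split the added clauses into a base $\mathbf B$ and a fresh set $\mathbf L$ of expected size $m$. We study the hardness given $\mathbf B$, which amounts to running Alfa on the equivalent formula $F\cup\mathbf B$.

Theorem 2 shows that, for a stable solver, interactions among the fresh clauses matter only on a set of scales $m$ of bounded logarithmic measure. The bound depends on the desired accuracy alone. At every other sufficiently large scale, and for most bases, the hardness is approximately lognormal unless the individual clause effects are negligible in mean square.

The theorem assumes nothing about the solution space or about mixing. It applies to Metropolis at any fixed temperature from its worst start, to PPZ, and to annealing with a fixed finite schedule on clauses of bounded width.

#### 1.2.2 Random Walk Solvers With Short Restarts

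Stability is not evident for Schöning's random walk algorithm (SRWA), probSAT or WalkSAT, since one clause can permit moves that were impossible before. We prove it for sparse formulas when the solver restarts every $\tau n$ flips and $\tau$ is a small constant (Theorem 7).

For these restarted solvers on satisfiable sparse random 3-CNF formulas, with the resolvent pool of [LW22], we also rule out negligible effects. The conditional hardness is approximately lognormal with log-variance $\Theta(m)$ at the non-exceptional scales above a multiple of $\ln^2 n$ (Theorem 13). These scales include linearly many fresh clauses when $p$ is constant.

With the same short restarts, bounded-degree formulas with boundedly many solutions need no conditioning. Their log-hardness is asymptotically a minimum of jointly normal variables (Theorem 14).

#### 1.2.3 Arbitrary Hardness Without Restarts

For SRWA without restarts, we construct formulas whose hardness is approximately proportional to any prescribed positive function of the added resolvents (Theorem 15). This refutes both conjectures for general formulas, with the resolution width and sampling rate used in [LW22].

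We do not determine the hardness distribution of unrestarted SRWA or probSAT on random formulas, and we do not treat YalSAT.

### 1.3 Previous Work on Hardness Distributions

Lognormal fits to search costs go back at least to Frost, Rish and Vila [FRV97]. The theoretical part of [LW22] approximates certain one-step probabilities of SRWA by Johnson SB laws. As its authors note, this does not prove the Strong Conjecture.

The closest rigorous results concern reversible dynamics in random media. Bovier, den Hollander and Marello [BHM21] obtain normal fluctuations in the exponent of a metastable hitting time. Their model has product couplings on the complete graph, which allows states to be lumped. For more general mean-field couplings, Bovier et al. [BHMPS22] use bounded differences to obtain sub-Gaussian tail bounds for logarithms of mean hitting times. Our stability proof for Metropolis uses a similar comparison of Dirichlet forms. Here bounded differences yield the shape of a conditional distribution, with no mean-field assumption.

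Lemma 3 is an analogue of Dorronsoro's theorem that Lipschitz functions are nearly affine at most scales [Dor85]. Its proof uses the standard behavior of Fourier levels under random restrictions [OD14]. Eldan, Kindler, Lifshitz and Minzer [EKLM22] also sum over restriction scales, in order to prove isoperimetric inequalities.

### 1.4 Outline of This Paper

Section 2 fixes notation, and Section 3 proves the general law. Section 4 treats random walk solvers with short restarts. Section 5 constructs arbitrary hardness distributions, and Section 6 concludes. Theorem 14 is proved in Appendix A.

## 2 Preliminaries

### 2.1 Basic Notation

A formula is a set of clauses, and the *width* of a clause is its number of literals. Throughout, $F$ is a nonempty satisfiable formula over $n$ variables. A *pool* $\mathbb L$ is a set of $N\ge1$ clauses that are implied by $F$ but not contained in it. The experiments of [LW22] use $\mathrm{Res}_4^*(F)\setminus F$, where $\mathrm{Res}_4^*(F)$ is the closure of $F$ under resolvents of width at most 4.

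For a fixed solver and $S\subseteq\mathbb L$, let $H(S)$ be the expected number of steps on $F\cup S$. For a function $h$ on subsets of $\mathbb L$, put
$$\Delta_Ch(S)=h(S\cup\{C\})-h(S\setminus\{C\}).$$
A *$p$-random* subset contains each element independently with probability $p$. Random sets are printed in bold. We write $y[v]$ for the assignment $y$ with variable $v$ flipped.

### 2.2 Focused Solvers

The *break value* of a variable is the number of satisfied clauses that flipping it would violate. A *focused solver* starts from a uniform assignment. Until it finds a solution, it picks a uniformly random violated clause $C$ and flips one of its variables. We require two properties:

- The choice depends only on the break values of the variables of $C$.
- Each variable of $C$ with break value zero is chosen with probability at least $1/|C|$.

Examples are SRWA [Sch02], which chooses uniformly, WalkSAT [SKC94], and probSAT [BS12] with any positive nonincreasing function of the break value. With *cutoff* $t$, the solver draws a new uniform assignment after every $t$ unsuccessful flips and keeps the formula.

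### 2.3 Tools From Probability

Two distributions are *$\delta$-close* if their distribution functions differ by at most $\delta$ everywhere. Lognormal laws are limits of Johnson SB laws [LW22], so a lognormal approximation is also a Johnson SB approximation. The *logarithmic measure* of $\mathcal E\subseteq(0,\infty)$ is $\int_{\mathcal E}dr/r$.

We use two classical inequalities.

- **Berry–Esseen** [She10]. A sum of independent centered variables $X_i$ with total variance $\sigma^2>0$ is $\delta$-close to $\mathrm N(0,\sigma^2)$ for $\delta=\sigma^{-3}\sum_i\mathbb E|X_i|^3$.
- **Efron–Stein** (see [OD14]). For a $p$-random set, $\operatorname{Var}h\le p(1-p)\sum_C\mathbb E(\Delta_Ch)^2$.

## 3 Lognormal Hardness for Stable Solvers

### 3.1 Adding Clauses in Two Rounds

**Definition 1.** Let $K>0$ and $b\ge0$. A solver is *$(K,b)$-stable* on $(F,\mathbb L)$ if there are a function $h$ and numbers $K_C$ such that, for all $S$ and $C$,
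$$|\ln H(S)-h(S)|\le b,\qquad |\Delta_Ch(S)|\le K_C,\qquad \sum_{C\in\mathbb L}K_C^3\le K^3N.$$

The case of interest is $K=O(1)$ and $b=O(\ln n)$.

Fix $p\in(0,1)$. For a *scale* $r\in(0,p]$, let $\mathbf L$ be an $r$-random subset of $\mathbb L$. Let $\mathbf B$ be an independent $q$-random subset, where $(1-q)(1-r)=1-p$. Then $\mathbf B\cup\mathbf L$ is $p$-random at every scale. Put $m=rN$.

For a value $B$ of the base, define
$$\mu_B=\mathbb E\,h(B\cup\mathbf L),\qquad a_C=\mathbb 1_{C\notin B}\,\mathbb E\,\Delta_Ch(B\cup\mathbf L),\qquad \sigma_B^2=r(1-r)\sum_Ca_C^2.$$

**Theorem 2 (Conditional lognormal law).** *Let a solver be $(K,b)$-stable on $(F,\mathbb L)$, and let $p,\eta\in(0,1)$. There is a set $\mathcal E\subseteq(0,p]$ of logarithmic measure at most $\eta^{-5}$ with the following property. If $r\in(0,p]\setminus\mathcal E$ and $m\ge\eta^{-5}(1+b^2/K^2)$, then with probability at least $1-\eta$ the base $B$ satisfies both statements below.*

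1. *The fresh clauses act approximately by independent factors:*
$$\mathbb E\Big(\ln H(B\cup\mathbf L)-\mu_B-\sum_Ca_C(\mathbb 1_{C\in\mathbf L}-r)\Big)^2\le4\eta^4K^2m.$$
2. *If $\sigma_B^2\ge\eta K^2m$, then $H(B\cup\mathbf L)$ is $3\eta$-close to $\mathrm{LogN}(\mu_B,\sigma_B^2)$.*

The set $\mathcal E$ cannot cover $[e^{-2\eta^{-5}}p,\,p]$. Hence there are non-exceptional scales at which $\mathbf L$ is a constant fraction of all added clauses.

The condition in (2) holds whenever learning has a noticeable marginal effect. One further uniformly random pool clause changes $h$ on average by $e_B=(1-r)\sum_Ca_C/N$. By Cauchy–Schwarz, $\sigma_B^2\ge me_B^2$, so $|e_B|\ge K\sqrt\eta$ suffices.

### 3.2 Summing the Interactions Over All Scales

The interaction among the fresh clauses is the remainder
$$R_r=h(\mathbf B\cup\mathbf L)-\mu_{\mathbf B}-\sum_Ca_C(\mathbb 1_{C\in\mathbf L}-r).$$
Its total over all scales is exactly the deficit in the Efron–Stein inequality.

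**Lemma 3.** *For every function $h$ on subsets of $\mathbb L$,*
$$p\int_0^p\frac{\mathbb E R_r^2}{r^2}\,dr=p(1-p)\sum_C\mathbb E(\Delta_Ch)^2-\operatorname{Var}h,$$
*where the right side refers to a $p$-random set.*

*Proof.* Let $\chi_C=(\mathbb 1_{C\in\mathbf B\cup\mathbf L}-p)/\sqrt{p(1-p)}$. A set in a subscript denotes the product over that set. Expand $h=\sum_S\hat h(S)\chi_S$ in this orthonormal basis. The coefficients do not depend on $r$, and
$$\sqrt{p(1-p)}\,\Delta_Ch=\sum_{S\ni C}\hat h(S)\chi_{S\setminus\{C\}}.\tag{1}$$
Therefore the right side of the lemma equals $\sum_{S\ne\emptyset}(|S|-1)\hat h(S)^2$.

Write $\chi_C=\xi_C+\zeta_C$, where
$$\xi_C=\mathbb E[\chi_C\mid\mathbf B],\qquad \zeta_C=\frac{\mathbb 1_{C\notin\mathbf B}(\mathbb 1_{C\in\mathbf L}-r)}{\sqrt{p(1-p)}}.$$
The variables $1,\xi_C,\zeta_C$ are orthogonal. With $\varepsilon=r/p$, we have $\mathbb E\zeta_C^2=\varepsilon$ and $\mathbb E\xi_C^2=1-\varepsilon$. Different clauses are independent, so
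$$h=\sum_S\sum_{T\subseteq S}\hat h(S)\,\xi_{S\setminus T}\,\zeta_T$$
is an orthogonal expansion.

The terms with $T=\emptyset$ sum to $\mu_{\mathbf B}$. By (1), those with $T=\{C\}$ sum to $a_C(\mathbb 1_{C\in\mathbf L}-r)$. Consequently,
$$\mathbb ER_r^2=\sum_S\hat h(S)^2\;\mathbb P[\mathrm{Bin}(|S|,\varepsilon)\ge2].$$
For $d\ge1$,
$$\int_0^1\frac{\mathbb P[\mathrm{Bin}(d,\varepsilon)\ge2]}{\varepsilon^2}\,d\varepsilon=\Big[-\frac{1-(1-\varepsilon)^d}{\varepsilon}\Big]_0^1=d-1.$$
Substituting $r=p\varepsilon$ finishes the proof. ∎

*Proof of Theorem 2.* The power mean inequality gives $\sum_CK_C^2\le K^2N$. By Lemma 3,
$$\int_0^p\frac{\mathbb ER_r^2}{K^2rN}\,\frac{dr}r\le1.$$
Hence $\mathcal E=\{r:\mathbb ER_r^2>\eta^5K^2rN\}$ has logarithmic measure at most $\eta^{-5}$. For $r\notin\mathcal E$, Markov's inequality shows that, with probability at least $1-\eta$,
$$\mathbb E[R_r^2\mid\mathbf B]\le\eta^4K^2m.\tag{2}$$
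Fix such a base. The assumption on $m$ gives $b\le\eta^{5/2}K\sqrt m$, and statement (1) follows from the triangle inequality in $L^2$.

Now suppose that $\sigma_B^2\ge\eta K^2m$. The Berry–Esseen error of $\sum_Ca_C(\mathbb 1_{C\in\mathbf L}-r)$ is at most
$$\frac{r\sum_CK_C^3}{\sigma_B^3}\le\frac1{\eta^{3/2}\sqrt m}\le\eta.$$
By inequality (2), the event $|R_r|>\eta\sigma_B$ has conditional probability at most $\eta$. Also $b\le\eta\sigma_B$. A shift by $2\eta\sigma_B$ changes the distribution function of $\mathrm N(0,\sigma_B^2)$ by at most $2\eta/\sqrt{2\pi}<\eta$. Adding the three errors proves statement (2). ∎

### 3.3 Three Solvers That Are Stable on Every Formula

Let $W(x)$ be the number of clauses violated by $x$.

- *Metropolis* proposes a uniformly random flip $x\to x'$ in each step and accepts it with probability $\min\{1,e^{-\beta(W(x')-W(x))}\}$. It does not restart. For this solver, $H$ is the expected number of steps from the worst initial assignment.
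- *Annealing* starts from a uniform assignment and performs $k$ sweeps. Sweep $i$ resamples each variable in turn from its conditional law under the weights $e^{-\beta_iW}$. The solver restarts if the final assignment is not a solution.
- *PPZ* [PPZ99] assigns the variables in random order. It obeys a unit clause on the current variable if there is one, and guesses otherwise. It restarts on failure, and each attempt costs $n$ steps.

**Proposition 4.** *Let $F$ and $\mathbb L$ be arbitrary, with maximum width $w$. Metropolis is $(\beta,\ln(n+\beta|F\cup\mathbb L|+2))$-stable, annealing is $(w\sum_i\beta_i,0)$-stable, and PPZ is $(\ln2,0)$-stable.*

*Proof.* For Metropolis, restrict the transition matrix to the non-solutions. It is nonnegative and self-adjoint for the weights $e^{-\beta W}$. Its norm is therefore its largest eigenvalue $1-\lambda$, where
$$\lambda=\min_f\frac{\frac1n\sum_{\{x,x'\}}e^{-\beta\max\{W(x),W(x')\}}(f(x)-f(x'))^2}{\sum_xe^{-\beta W(x)}f(x)^2}.$$
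The upper sum runs over edges of the cube, and $f\ne0$ vanishes on the solutions. An implied clause preserves the solutions and multiplies each weight by a factor in $[e^{-\beta},1]$. Thus $h=-\ln\lambda$ changes by at most $\beta$.

Let $T$ be the runtime and put $\kappa=n+\beta|F\cup\mathbb L|$. The norm bound gives $\mathbb P_x[T>j]\le e^\kappa(1-\lambda)^j$, so $H\le(\kappa+2)/\lambda$. Starting from a normalized nonnegative left eigenvector gives $H\ge1/\lambda$.

For the other two solvers, $H$ is proportional to the reciprocal of the success probability of one attempt. In annealing, a clause affects at most $w$ updates of sweep $i$, each by a factor in $[e^{-\beta_i},e^{\beta_i}]$. In PPZ, fix the order and a solution. The probability of producing that solution is $2^{-u}$, where $u$ counts the unforced variables. A new clause can force only its last variable. ∎

### 3.4 Restarts With Fresh Clauses Are Useful

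**Corollary 5.** *Suppose that the lognormal conclusion of Theorem 2 holds for $B$ with $\eta\le0.01$. Restarting with a fresh $\mathbf L$ every $2e^{\mu_B-\sigma_B}$ steps divides the expected number of solver steps by at least $e^{2\sigma_B}/256$.*

*Proof.* Each of the events $H>e^{\mu_B+\sigma_B}$ and $H\le e^{\mu_B-\sigma_B}$ has probability at least $0.158-0.03>1/8$. Without these restarts, the mean is thus at least $e^{\mu_B+\sigma_B}/8$. With them, each round succeeds with probability at least $1/16$ by Markov's inequality. The mean is then at most $32e^{\mu_B-\sigma_B}$. ∎

## 4 Focused Solvers With Short Restarts

The *variable graph* joins two variables if they share a clause of $F\cup\mathbb L$. All distances refer to this graph. A nonempty set of variables is *linked* if it becomes connected when its members at distance at most 2 are joined.

**Definition 6.** Let $D\ge1$. The pair $(F,\mathbb L)$ is *$(w,D,\theta,A)$-sparse* if:

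1. all clauses have width at most $w$, and $N\ge\theta n$;
2. for every $\ell$, there are at most $AnD^\ell$ linked sets of size $\ell$;
3. $F$ contains at least $\theta n$ clauses, called *sites*, at pairwise distance greater than 4.

These conditions hold with constant parameters if the variable graph has bounded degree and $|F|,N=\Omega(n)$. They also allow the unbounded degrees of random formulas. The variables of a clause are linked, so the conditions imply $N=O(n)$.

**Theorem 7.** *There is $\tau_0=\tau_0(w,D,\theta)>0$ such that the following holds for $0<\tau\le\tau_0$ and large $n$. On every $(w,D,\theta,A)$-sparse pair, every focused solver with cutoff $t=\lfloor\tau n\rfloor$ is $(K,w+\ln n)$-stable, where $K$ depends only on $w,D,\theta,A,\tau$.*

### 4.1 Proof Overview

We first show that distant parts of a successful run contribute independently. Next, we insert an extra flip at a distant site, which shows that longer runs carry much more weight than shorter ones. Finally, we delete the part of a run near a given clause, which bounds the weight of the runs that this clause can affect.

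Put $\Lambda=\theta/(2^{w+1}w\tau)$, and choose $\tau_0$ so that $\Lambda\ge\max\{4D,96\}$. In particular, $t\le\theta n/4$. Implicit constants in this section depend only on $w,D,\theta,A,\tau$.

### 4.2 Analysis of Successful Runs

Fix $S\subseteq\mathbb L$, and let $T$ be the runtime on $F\cup S$ without restarts. Consider the event that the run stops at the solution $y$ after exactly $j$ flips, and that $V$ is the set of variables flipped at least once. Let $\omega(y,V,j)$ be its probability, summed over all initial assignments. Then
$$\omega(y,V,j)=0\ \text{ for }j<|V|,\qquad \sum_j\omega(y,V,j)\le2^{|V|}.\tag{3}$$
The second bound holds because the initial assignment must agree with $y$ outside $V$.

Put $z_j=\sum_{y,V}\omega(y,V,j)$, with $z_j=0$ for $j<0$. One attempt succeeds with probability $Z=2^{-n}\sum_{j\le t}z_j$, and $H=\mathbb E\min\{T,t\}/Z$. The numerator lies between $2^{-w}$ and $t$. We may therefore take $h=-\ln Z$ and $b=w+\ln n$.

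#### Step 1: Distant Parts Are Independent

**Lemma 8.** *For a solution $y$, the weight $\omega(y,V,j)$ depends only on the clauses and the values of $y$ within distance 2 of $V$. If $V_1$ and $V_2$ have distance greater than 2, then*
$$\omega(y,V_1\cup V_2,j)=\sum_\ell\omega(y,V_1,\ell)\,\omega(y,V_2,j-\ell).$$

*Proof.* If an assignment agrees with $y$ outside $V$, every violated clause meets $V$. The break values in such a clause involve only variables within distance 2 of $V$. This proves the first claim.

For the second, let each violated clause be selected at rate 1 in continuous time. This leaves the law of the sequence of flips unchanged. Kill the process when it flips a variable outside $V_1\cup V_2$. A clause meeting $V_1$ contains no variable of $V_2$, and its selection rate and flip probabilities do not depend on $V_2$. The same holds with the roles exchanged. The two parts thus evolve as independent killed processes, and their flip counts add. ∎

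#### Step 2: Inserting a Flip

For a set $X$ of variables, let $z_j^X$ be the part of $z_j$ in which $V$ has distance greater than 2 from $X$. Thus $z_j^\emptyset=z_j$.

**Lemma 9.** *If $|X|\le\theta n/4$ and $0\le j<t$, then $z_{j+1}^X\ge\Lambda z_j^X$.*

*Proof.* Let $(y,V)$ contribute to $z_j^X$, so that $|V|\le j$. Each variable is within distance 2 of at most one site. Hence at least $\theta n/2$ sites have distance greater than 2 from $V\cup X$.

For each such site, start at $y$ and falsify the site's true literals one at a time. The last assignment is not a solution. Along the way we therefore find a solution $y'$ and a variable $v$ of the site such that $y'[v]$ is not a solution.

Every clause violated by $y'[v]$ contains $v$, and $v$ has break value zero there. So $\omega(y',\{v\},1)\ge1/w$, and Lemma 8 gives
$$\omega(y',V\cup\{v\},j+1)\ge\omega(y,V,j)/w.$$
A resulting pair arises in at most $(j+1)2^w$ ways. Indeed, choosing $v$ determines the site and $V$, after which only the values of $y$ on the site are unknown. Summing gives
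$$(j+1)\,2^w\,z_{j+1}^X\ge\frac{\theta n}{2w}\,z_j^X.$$
Since $j+1\le\tau n$, the claim follows. ∎

#### Step 3: Deleting the Flips Near a Clause

*Proof of Theorem 7.* Let $C\in\mathbb L$ have variable set $X$. By Lemma 8, $z_j^X$ does not depend on whether $C$ is present.

Split $V$ into its maximal linked subsets. Let $V_1$ be the union of those within distance 2 of $X$, and let $V_2$ be the rest. Then $V_1\cup X$ is linked, and $V_2$ has distance greater than 2 from it.

Fix $V_1\ne\emptyset$ and $j\le t$. By (3) and Lemmas 8 and 9, the contribution of this $V_1$ to $z_j$ is at most
$$2^{|V_1|}\sum_{\ell\ge|V_1|}z_{j-\ell}^X\le2\,(2/\Lambda)^{|V_1|}z_j^X.$$
Hence, with or without $C$,
$$z_j^X\le z_j\le(1+Y_C)z_j^X,\qquad Y_C=2\sum_{\substack{V_1\ne\emptyset\\V_1\cup X\text{ linked}}}(2/\Lambda)^{|V_1|}.$$
It follows that $|\Delta_Ch|\le K_C:=\ln(1+Y_C)$. Moreover, $K_C^3\le6Y_C$.

A linked set of size $u$ equals $V_1\cup X$ for at most $(2u+1)^w2^w$ pairs $(C,V_1)$, and then $|V_1|\ge u-w$. Since $\Lambda\ge4D$,
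$$\sum_CY_C\le2An\sum_{u\ge1}D^u(4u+2)^w(2/\Lambda)^{u-w}=O(n).$$
As $N\ge\theta n$, we obtain $K=O(1)$. ∎

### 4.3 Clauses With a Non-Negligible Effect

We first need a converse to Lemma 9.

**Lemma 10.** *Under the assumptions of Theorem 7, $z_t=O(z_{t-1})$.*

*Proof.* Mark one of the $t$ flips, and let $U$ be the maximal linked subset of $V$ containing its variable. By (3) and Lemmas 8 and 9,
$$tz_t\le\sum_{U\text{ linked}}2^{|U|}\sum_{\ell\ge|U|}\ell z_{t-\ell}\le z_{t-1}\,An\sum_{u\ge1}(2D)^u\sum_{\ell\ge u}\ell\Lambda^{1-\ell}=O(n)\,z_{t-1}.$$
Now divide by $t=\lfloor\tau n\rfloor$. ∎

An *isolated pair* consists, up to signs, of two clauses $(x\lor u_1\lor u_2)$ and $(\bar x\lor u_3\lor u_4)$ of $F$. We require that their five variables occur in exactly one other clause of $F\cup\mathbb L$, namely the pool clause $C=(u_1\lor u_2\lor u_3\lor u_4)$.

**Lemma 11.** *Under the assumptions of Theorem 7, there is a constant $c>0$ such that $\Delta_Ch(S)\ge c$ for every $S$ and every resolvent $C$ of an isolated pair.*

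*Proof.* Let $X$ be the set of the five variables. The pair has 24 solutions and 8 non-solutions. Let $24\rho_\ell$ be the probability of solving the pair alone in exactly $\ell$ flips, summed over its initial assignments. Primes refer to the formula with $C$, and unprimed quantities to the formula without it. By independence of components,
$$z_j=\sum_\ell\rho_\ell z_{j-\ell}^X,\qquad z'_j=\sum_\ell\rho'_\ell z_{j-\ell}^X.$$
Here $\rho_0=\rho_0'=1$, and in each sequence the remaining terms sum to at most $1/3$.

From a non-solution in which some $u_i$ is true, the next flip always solves the pair. Consider the two assignments in which all $u_i$ are false. Without $C$, the next flip succeeds with some probability $\pi\ge2/3$, because the $u_i$ have break value zero. With $C$, the break values are unchanged, and the probability is $\pi/2+1/4$. Each of these two assignments thus loses at least $1/12$, so $\rho_1-\rho_1'\ge1/144$.

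For $j\le t$, Lemma 9 now gives
$$z_j-z_j'\ge\Big(\frac1{144}-\frac1{3\Lambda}\Big)z_{j-1}^X\ge\frac{z_{j-1}^X}{288}.$$
On the other hand, Lemmas 9 and 10 give $\sum_{j\le t}z_j\le2z_t=O(z_{t-1})$ and $z_{t-1}\le\frac43z_{t-1}^X$. Hence $1-Z'/Z\ge c$ for a constant $c>0$, and $\Delta_Ch=\ln(Z/Z')\ge c$. ∎

### 4.4 Putting Everything Together for Random Formulas

Fix an assignment and constants $c_0\ge0$ and $c_1,c_2,c_3>0$. A *random 3-CNF* contains each 3-clause independently with probability $c_i/n^2$, where $i$ is the number of its literals that the assignment makes true. Equal constants give the uniform model, and $c_0=0$ gives a hidden solution. The pool is $\mathrm{Res}_4^*(F)\setminus F$.

**Lemma 12.** *There are $D$ and $\theta$, depending only on the $c_i$, such that the following holds for every $A\ge1$. With probability at least $1-1/A-o(1)$, the conditions of Definition 6 hold with parameters $(4,D,\theta,A)$, and there are at least $\theta n$ isolated pairs.*

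*Proof.* The expected number of subformulas with $j\le8$ clauses and $v$ variables is $O(n^{v-2j})$. With probability $1-o(1)$, all of them therefore satisfy $v\ge2j$.

On this event, every clause of $\mathrm{Res}_4^*(F)$ is derived from a connected subformula with at most four clauses. Indeed, by induction, a new resolvent is derived from a connected subformula with $j\le8$ clauses. A variable occurring only once in that subformula is never a pivot, so it survives into the resolvent. There are thus at most four such variables. Counting occurrences gives $3j\ge2v-4\ge4j-4$, so $j\le4$.

Consequently, each linked set of size $\ell\ge2$ lies in a connected subformula of $F$ with at most $8\ell$ clauses. We count connected subformulas with $j$ clauses through their spanning trees. There are at most $4^j$ tree shapes, $\frac43n^3$ choices for the root clause, and $12n^2$ choices for each further clause. Their expected number is therefore at most $n(48\max_ic_i)^j$.

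Each such subformula has at most $8^j$ subsets of variables. Hence the expected number of candidate linked sets of size $\ell$ is at most $nD_0^\ell$, for a constant $D_0\ge1$. Put $D=2D_0$. By Markov's inequality and a union bound over $\ell$, the number of candidates exceeds $AnD^\ell$ for some $\ell$ with probability at most $1/A$.

Finally, there are $\Theta(n^5)$ possible pairs, each present and isolated with probability $\Theta(n^{-4})$. Distinct pairs that share a variable cannot both be isolated. For disjoint pairs, the joint probability is $1+o(1)$ times the product. Chebyshev's inequality gives at least $\theta n$ isolated pairs with probability $1-o(1)$. They supply both the sites and the bound $N\ge\theta n$. ∎

**Theorem 13.** *For each random 3-CNF model there is $\tau_0>0$ with the following property. For all $0<\tau\le\tau_0$ and $\delta\in(0,1)$ there is a constant $M$ such that, for large $n$ and with probability at least $1-\delta$, either $F$ is unsatisfiable or the following holds.*

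*For every focused solver with cutoff $\lfloor\tau n\rfloor$ and every $p\le1/2$, there is a set $\mathcal E$ of logarithmic measure at most $M$. At every scale $r\in(0,p]\setminus\mathcal E$ with $m\ge M\ln^2n$, with probability at least $1-\delta$ over the base $B$, the hardness $H(B\cup\mathbf L)$ is $\delta$-close to $\mathrm{LogN}(\mu_B,\sigma_B^2)$, and*
$$m/M\le\sigma_B^2\le Mm.$$

*Proof.* Apply Lemma 12 with $A=2/\delta$. Theorem 7 gives stability with $K=O(1)$ and $b=O(\ln n)$, and its $\tau_0$ does not depend on $A$.

Since $q\le1/2$, with probability $1-o(1)$ the base omits the resolvents of at least $\theta n/3$ isolated pairs. Lemma 11 and $N=O(n)$ then give
$$K^2m\ge\sigma_B^2\ge r(1-r)c^2\theta n/3=\Omega(m).$$
Apply Theorem 2 with a sufficiently small constant $\eta$. ∎

At these scales, and for small $\delta$, Corollary 5 gives a speedup of $e^{\Omega(\sqrt m)}$ from resampling the fresh clauses.

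### 4.5 Formulas With Few Solutions

With boundedly many solutions, we can describe the original one-round experiment. In this case there is no base and no exceptional scale.

**Theorem 14.** *Consider pairs $(F_n,\mathbb L_n)$ with boundedly many solutions and with variable graphs of degree at most $d$. Fix a focused solver with cutoff $\lfloor\tau n\rfloor$, where $0<\tau\le\tau_0(d)$. Let $\mathbf L$ be $p$-random for a fixed $p\in(0,1)$.*

1. *There are possibly degenerate Gaussian vectors $(X_y)$, indexed by the solutions of $F_n$, such that the Lévy distance between the laws of $n^{-1/2}\ln H(\mathbf L)$ and $n^{-1/2}\min_yX_y$ tends to zero.*
2. *Suppose also that the solver is SRWA and that $F_n$ has one solution. Suppose that $F_n$ consists of 3-clauses, any two of which share at most one variable, and that $\mathbb L_n$ consists of all resolvents of two clauses of $F_n$. Then $H(\mathbf L)$ is $o(1)$-close to a lognormal law with log-variance $\Theta(n)$.*

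*Proof.* See Appendix A. ∎

## 5 Without Restarts, Every Distribution Occurs

In this section the solver is SRWA without restarts. We write $\mathcal H(G)$ for its expected number of flips on a formula $G$.

**Theorem 15.** *Let $\varphi$ be a positive function on the subsets of $\{1,\dots,N\}$, and let $\varepsilon>0$. There are constants $\alpha,H_0>0$ with the following property. For every satisfiable formula $G$ of 3-clauses with $\mathcal H(G)\ge H_0$, there is a formula $F$ with $4|G|+O(1)$ clauses such that:*

1. *$F$ is equivalent to $g\land G$, for a new variable $g$;*
2. *$\mathrm{Res}_4^*(F)\setminus F$ consists of $N$ clauses $C_1,\dots,C_N$;*
3. *for every $S\subseteq\{1,\dots,N\}$,*
$$\left|\frac{\mathcal H(F\cup\{C_i:i\in S\})}{\alpha\,\mathcal H(G)}-\varphi(S)\right|\le\varepsilon.$$

The idea is to let flag variables record which resolvents are present. Other clauses then waste flips at a rate prescribed by the flags.

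*Proof.* For a clause $C$, let $[C]_k$ consist of the $2^k$ clauses $C\lor E$, where $E$ ranges over all sign patterns on $k$ fresh variables. Exactly one of them is violated if $C$ is violated, and none is otherwise.

We again select violated clauses at rate 1 in continuous time. A violated $[C]_k$ then spends flips at rate 1, but flips each variable of $C$ only at rate $1/(|C|+k)$.

**Step 1: The formula.** Let $k,k'\ge4$. The formula $F$ has three parts.

- For each $C\in G$, it contains $[\bar g\lor C]_2$.
- For each $i\le N$, it contains a *detector* on new variables $x_i,y_i,f_i$:
$$(g\lor x_i),\quad(g\lor\bar x_i\lor y_i),\quad[g\lor\bar y_i]_4,\quad[g\lor x_i\lor\bar y_i\lor f_i]_2,\quad[g\lor\bar f_i]_k.$$
- For each $T\subseteq\{1,\dots,N\}$, it contains $d_T$ separately padded copies of the *meter*
$$\Big[g\lor\bigvee_{i\in T}\bar f_i\lor\bigvee_{i\notin T}f_i\Big]_{k'}.$$

The first three constraints of a detector force $g=1$, which proves statement (1). Padded clauses have width at least 6, so their resolvents have width at least 5. The only new clauses in $\mathrm{Res}_4^*(F)$ are therefore $C_i=(g\lor y_i)$. This proves statement (2).

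**Step 2: The flags record $S$.** The detector variables move only while $g=0$. Deleting the other periods leaves a finite Markov chain that does not depend on $G$. Every triple $(x_i,y_i,f_i)$ can reach $(0,0,0)$, by lowering $f_i$, then $y_i$, then $x_i$. The chain thus has a unique stationary law.

Omit the meters for now, and call this law $\pi_S$. The triples then evolve independently.

Suppose that $i\notin S$. Then $x_i$ falls only when $y_i=0$, and $y_i$ rises only when $x_i=1$. Starting from $(0,0,0)$, the pattern $x_i=0$, $y_i=1$ never occurs, so $f_i$ never rises. Hence $\pi_S(f_i=1)=0$.

Suppose that $i\in S$. The resolvent permits the moves $(0,0,0)\to(0,1,0)\to(0,1,1)$. The rates while $f_i=0$ do not depend on $k$, so the flag rises after bounded expected time. It falls only at rate $1/(k+2)$. Hence $\pi_S(f_i=0)=O(1/k)$.

**Step 3: Setting the meters.** In a state of this chain, let $W$ be the number of violated clauses and $\gamma$ the rate at which $g$ is flipped. Without meters, $W\le6N$ and $N/6\le\gamma\le6N$. Let $\gamma_S$ be the mean of $\gamma$ under $\pi_S$, and set
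$$d_T=\lceil3\alpha\gamma_T\varphi(T)\rceil.$$

With meters, $W$ increases by $d_T$ when $T$ is the set of raised flags. Let $c_S$ be the ratio of the stationary means of $W$ and $\gamma$ in the chain with meters.

As $k'\to\infty$, the contributions of the meters to the transition rates and to $\gamma$ vanish. By uniqueness, the stationary law tends to $\pi_S$. Step 2 and the bound $\gamma_T/\gamma_S\le36$ then give
$$\lim_{k'\to\infty}\frac{c_S}{3\alpha}=\varphi(S)+O(1/k)+O(1/\alpha),$$
with constants depending only on $N$ and $\varphi$. Choose $k$ and $\alpha$, and then $k'$, so that
$$\left|\frac{2+c_S/3}{\alpha}-\varphi(S)\right|\le\frac\varepsilon2\quad\text{for all }S.\tag{4}$$

**Step 4: Counting flips.** While $g=1$, a flip is a step of SRWA on $G$ with probability $1/2$. It lowers $g$ with probability $1/6$, and otherwise changes a padding variable. The expected number of flips made while $g=1$ is therefore $2\mathcal H(G)$. The expected number of times that $g$ rises is $\mathcal H(G)/3+1/2$, where the last term accounts for its initial value.

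The function $W-c_S\gamma$ has stationary mean zero. It therefore equals $Qu$ for some function $u$, where $Q$ is the generator of the detector chain. Dynkin's formula, applied until the solver stops, gives
$$\Big|\mathbb E\int\mathbb 1_{g=0}\,(W-c_S\gamma)\,dt\Big|\le2\max|u|.$$
In expectation, the integral of $W$ counts the flips made while $g=0$, and the integral of $\gamma$ counts the rises of $g$. The total expected runtime is thus
$$(2+c_S/3)\,\mathcal H(G)+O(1),$$
with an error bound independent of $G$. For large $H_0$, inequality (4) proves statement (3). ∎

**Corollary 16.** *For every probability distribution $\nu$ on $(0,\infty)$, there are satisfiable formulas $F_j$ and numbers $s_j>0$ with the following property. Add the clauses of $\mathrm{Res}_4^*(F_j)\setminus F_j$ independently, with a common probability such that $|F_j|/10$ are added in expectation. Then the hardness of SRWA without restarts, divided by $s_j$, converges in distribution to $\nu$. The clause widths of $F_j$ may grow with $j$.*

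*Proof.* Choose positive functions $\varphi_j$ on the subsets of $\{1,\dots,j\}$ whose laws under a uniform subset converge to $\nu$.

Let $G$ consist of all 3-clauses on $v$ variables that have a positive literal. This is a standard hard instance for SRWA; see [AB07]. When a fraction $x\le1/4$ of the variables is false, a flip approaches the only solution with probability at most $x/(1-(1-x)^3)<0.44$. Hence $\mathcal H(G)=e^{\Omega(v)}$, while $|G|=O(v^3)$.

Apply Theorem 15 to $\varphi_j$ with $\varepsilon=1/j$, and add $P=\lceil|F|/3\rceil$ isolated pairs to the resulting formula $F$. The required sampling probability is
$$\frac{|F|+2P}{10(j+P)},$$
which tends to $1/2$ as $v\to\infty$. Expected flip counts add over components, so the pairs contribute $O(P)=o(\mathcal H(G))$. Take $v$ sufficiently large for each $j$, and put $s_j=\alpha\mathcal H(G)$. ∎

For example, let $\nu$ be uniform on $[1,2]\cup[3,4]\cup[5,6]$. It has no long tail. It is also a positive distance from the whole Johnson SB family, whose densities have at most two modes. Both conjectures therefore fail along this sequence.

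Theorem 15 also explains the form of Theorem 2. Split the pool into equal halves $\mathbb L_1,\mathbb L_2$, and take
$$\ln\varphi(S)=\big||S\cap\mathbb L_1|-|S\cap\mathbb L_2|\big|.$$
For small $\varepsilon$, SRWA is $(1,1)$-stable on the resulting formula. With an empty base, however, the log-hardness is asymptotically half-normal at every scale $r\le1/2$ with $m\to\infty$. So stability alone does not give an unconditional lognormal law. Since $r=p$ gives an empty base, the exceptional set in Theorem 2 cannot be omitted either.

## 6 Conclusion

For a stable solver, the interactions among added clauses have a bounded total over all scales. After conditioning on a typical base, and outside a set of scales of bounded logarithmic measure, the clause effects therefore approximately multiply. This gives one explanation of lognormal hardness that applies across solvers and domains, whenever those effects are not negligible. For SRWA without restarts, no distributional law holds on all formulas.

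The main remaining question is whether focused solvers are stable on random formulas with long cutoffs, such as Schöning's $3n$, or with no cutoff. Theorem 2 would turn such a bound, together with a non-negligible marginal effect, into a conditional lognormal law.

## A A Proof of Theorem 14

All widths are at most $w=d+1$, and each variable occurs in boundedly many clauses. Fix a solution $y$, and put
$$z_{y,j}=\sum_V\omega(y,V,j),\qquad \Xi(s)=\sum_jz_{y,j}s^j.$$

#### Step 1: A Local Expansion

Give each linked set $U$ the weight $\omega_U(s)=\sum_j\omega(y,U,j)s^j$. By (3), $|\omega_U(s)|\le(2|s|)^{|U|}$ for $|s|\le1$. Call two linked sets *incompatible* if their distance is at most 2. By Lemma 8, $\Xi$ is the sum, over all pairwise compatible families, of the product of their weights.

We use the Kotecký–Preiss theorem [KP86] in the following form. Suppose that, for every linked $U$,
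$$\sum_{U'\text{ incompatible with }U}|\omega_{U'}|\,e^{2|U'|}\le|U|.$$
Then $\Xi\ne0$ and $\ln\Xi=\sum_{\mathcal C}\Phi(\mathcal C)$. The sum runs over *clusters*, which are families of linked sets with a connected incompatibility graph. Each $\Phi(\mathcal C)$ is an analytic function of the weights in $\mathcal C$ alone. Writing $\|\mathcal C\|$ for the total size of the sets in $\mathcal C$, one has
$$\sum_{\mathcal C\text{ incompatible with }U}|\Phi(\mathcal C)|\,e^{\|\mathcal C\|}\le|U|.\tag{5}$$

Only $e^{O(\ell)}$ linked sets of size $\ell$ contain a given variable. The hypothesis therefore holds on a complex disc $|s|\le s_0(d)$. On this disc, $\psi=\ln\Xi$ is analytic, and (5) for singletons gives $|\psi|\le n$.

Next apply (5) to the variable set of a pool clause. By Lemma 8, adding that clause changes $\psi$ by at most $2w$. It changes the part of $\psi$ with $\|\mathcal C\|>\ell$ by at most $2we^{-\ell}$.

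#### Step 2: Returning to the Cutoff

For all but boundedly many variables $v$, the assignment $y[v]$ is not a solution. Hence
$$\frac{n-O(1)}w\le\psi'(0)=\sum_v\omega(y,\{v\},1)\le n.$$
Put $f(u)=\psi(e^u)-tu$. By Cauchy's estimates, both $f'(u)+t$ and $f''(u)$ lie in $[e^un/(2w),\,2e^un]$ when $e^u\le s_1(d)\le s_0/2$ and $n$ is large.

Choose $\tau_0\le s_1/(2w)$. Then $f'$ has a zero $u_{\mathbf L}$ with $e^{u_{\mathbf L}}\in[\tau/3,2w\tau]$. Likewise, $\mathbb Ef'$ has a deterministic zero $u_y$ in this range.

Given $\mathbf L$, let $J$ take the value $j$ with probability proportional to $z_{y,j}e^{ju_{\mathbf L}}$. It has mean $t$ and variance $\Theta(n)$. Its cumulant generating function is analytic and $O(n)$ on a fixed complex disc, so $J$ is asymptotically normal, uniformly in $\mathbf L$. Moreover,
$$\sum_{j\le t}z_{y,j}=e^{f(u_{\mathbf L})}\,\mathbb E\big[e^{(t-J)u_{\mathbf L}}\mathbb 1_{J\le t}\big].$$
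The last expectation is at most 1. For each fixed $\varepsilon>0$, the event $t-\varepsilon\sqrt n\le J\le t$ has probability bounded away from zero. The logarithm of the expectation is therefore $o(\sqrt n)$.

The variable $f'(u_y)$ has mean zero. By Cauchy's estimates and Efron–Stein, its variance is $O(n)$. Strong convexity gives
$$0\le f(u_y)-f(u_{\mathbf L})\le O\big(f'(u_y)^2/n\big),$$
which is bounded in probability.

Write $\psi_y$ to show the dependence on $y$. There are boundedly many solutions, and $\ln H=-\ln Z+O(\ln n)$. Thus, in probability,
$$\ln H(\mathbf L)=\min_y\big(n\ln2+tu_y-\psi_y(e^{u_y})\big)+o(\sqrt n).\tag{6}$$

#### Step 3: The Gaussian Limit

Truncate each $\psi_y(e^{u_y})$ to the clusters with $\|\mathcal C\|\le\ell$. By Step 1 and Efron–Stein, the discarded part has variance $O(ne^{-2\ell})$.

Group the remaining clusters by their least variable. This gives $n$ bounded summands, each depending only on pool clauses within distance $O(\ell)$ of that variable. Sums of bounded variables with a dependency graph of bounded degree are asymptotically normal, possibly degenerate, after centering and division by $\sqrt n$ [BR89].

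Apply this to linear combinations over $y$, along subsequences on which the covariances converge, and then let $\ell\to\infty$. On the scale $\sqrt n$, the vector in (6) is thus approximated by a Gaussian vector with the same mean and covariance. The minimum is a Lipschitz function, so statement (1) follows.

#### Step 4: Positive Variance

Under the assumptions of statement (2), we may take the solution to be all true. Call a clause *critical* for $v$ if $v$ is its only positive literal. By uniqueness, each variable $v$ has a critical clause $(v\lor\bar a\lor\bar b)$. Resolving it with a critical clause for $a$ gives a pool clause that is critical for $v$. All pool clauses have width 4, because two clauses of $F_n$ share at most one variable.

Let $i_v\ge1$ and $j_v$ count the critical clauses for $v$ in $F_n$ and $\mathbf L$, respectively. For SRWA,
$$\psi'(0)=\sum_v\frac{i_v/3+j_v/4}{i_v+j_v}.$$
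The $j_v$ are independent binomial variables, each with a positive and bounded number of trials. Each summand decreases by at least a constant depending on $d$ when $j_v$ increases by one. Hence $\operatorname{Var}\psi'(0)=\Omega(p(1-p)n)$.

By Cauchy's estimates, one clause changes $\psi(s)-s\psi'(0)$ by $O(s^2)$. This remainder therefore has variance $O(s^4p(1-p)n)$. For sufficiently small $\tau_0(d)$, the linear term dominates at $s=e^{u_y}$, so $\operatorname{Var}\psi(e^{u_y})=\Theta(n)$. Together with (6) and Step 3, this proves statement (2). ∎
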